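# Almost sure Rényi dimensions of two-dimensional random attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the attractor formed by composing independent, identically distributed smooth diffeomorphisms of the two-torus. We assume that the noise satisfies moment and non-degeneracy conditions, and that the maps and their inverses expand on average. Uniform hyperbolicity is not required. We prove that the Rényi dimension $D_q$ of a single realisation exists almost surely for $1<q<q_*$, where $q_*>2$. It is the zero of the growth rate of the Lyapunov partition function of that realisation, and it always exceeds one. The range of $q$ is determined by the condition $(q-1)(2-D_q)<1$.

The theorem applies to the compressible white-noise flow of Wilkinson and Grant, when this is chaotic, periodic in space and has all non-zero Fourier modes present. Throughout their non-degenerate phase, the correlation dimension of the attractor is strictly larger than the ensemble-averaged one. As the Lyapunov exponent decreases to zero it tends to one, while the averaged dimension tends to zero. We do not determine $D_q$ for $q\ge q_*$.

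## 1. Introduction

Take a unit mass on an interval and subdivide it repeatedly. At step $k$ every cell is halved, and the left half receives a fraction $a_k$ of its mass. The $a_k$ are independent and identically distributed. After $n$ steps the sum of the $q$th powers of the masses is
$$\prod_{k=1}^n\big(a_k^q+(1-a_k)^q\big).$$
The mean of this product has growth rate $\log\mathbb E[a^q+(1-a)^q]$. In almost every realisation, however, the rate is $\mathbb E\log[a^q+(1-a)^q]$. The *annealed* and *quenched* rates differ because one random number acts on all of the cells at once.

The same distinction arises when a random flow acts on a compact domain, with stability matrices in place of the $a_k$. Wilkinson and Grant [1] introduced the matrix contraction process to describe dense concentrations of trajectories in such a flow, with a view to the Rényi dimensions of the attractor. They found a power law for small values of the norm, and a transition between a non-degenerate and a degenerate phase. Their process follows a single trajectory, so its statistics are annealed. A picture of the attractor shows many trajectories in one realisation, and its dimensions are quenched.

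For the information dimension there is no difficulty: Ledrappier and Young [2] proved the Kaplan–Yorke formula for random diffeomorphisms. The annealed correlation dimension follows from work of Baxendale and Stroock [3]. Bec, Gawędzki and Horvai [4] defined both spectra and derived the annealed one heuristically. For a single realisation, Romeiras, Grebogi and Ott [5] computed dimensions numerically from a partition function of finite-time Lyapunov numbers [6]. Formulae of this type are theorems for typical self-affine measures with $1<q\le2$ [7], and for expanding conformal random maps [8]. We know of no proof for random attractors, where stable and unstable directions can be tangent. Tangencies are expected to change the answer at large $q$ [9].

Our aim is to prove the quenched formula in two dimensions. Let $(f_n)_{n\in\mathbb Z}$ be independent copies of a random $C^\infty$ diffeomorphism $f$ of $\mathbb T=\mathbb R^2/\mathbb Z^2$, and write $F_{a,b}=f_b\circ\dots\circ f_{a+1}$. Let $\|f\|_k$ be the largest supremum norm of the derivatives of orders $1,\dots,k$ of $f$ and $f^{-1}$. Let $j^kf(x)$ be the Taylor polynomial of $f$ of degree $k$ at $x$. We write $|x-y|$ for distance in $\mathbb T$ and $|U|$ for Lebesgue measure, and we make five assumptions.

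* **(H1)** Every $\|f\|_k$ has finite moments of all orders.
* **(H2)** The pair $(f(x),Df(x))$ has a density which, for every $m$, is at most $C_m(\|L\|+\|L^{-1}\|)^{-m}$ at $(y,L)$, uniformly in $x$ and $y$.
* **(H3)** Given $k$, $R$ and $\delta>0$, the law of $(j^kf(x),f(y))$ restricted to the event $\|f\|_{k+1}\le R$ has a bounded density, uniformly for $|x-y|\ge\delta$.
* **(H4)** Let $\Phi$ be an orientation-preserving smooth embedding into $\mathbb T$ of a closed rectangle in $\mathbb T$. With positive probability, $f^{-1}$ is within any prescribed uniform distance of $\Phi$ on that rectangle.
* **(H5)** For some $n_1$, both $\mathbb E\log|DF_{0,n_1}(x)e|$ and $\mathbb E\log|D(F_{0,n_1}^{-1})(x)e|$ are bounded below by a positive constant, for all $x$ and all unit vectors $e$.

Fix an ergodic stationary measure $\bar\mu$ of the one-point motion. It has a bounded density by (H2). Its Lyapunov exponents satisfy $\lambda_1>0$ by (H5), and $\lambda_1+\lambda_2\le0$ by Jensen's inequality and $\int|\det DF_{0,n}|\,dx=1$. The attractor at time $b$ is the almost sure weak limit
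$$\mu_b=\lim_{a\to-\infty}(F_{a,b})_*\bar\mu ,$$
which satisfies $(F_{a,b})_*\mu_a=\mu_b$. With $\mu=\mu_0$ and $B(x,r)$ a closed ball, the mass moments are
$$S_q(r)=\int\mu(B(x,r))^{q-1}\,d\mu(x).$$

For a matrix $A$, let $z(A)=(z_1,z_2)$, with $z_1\ge z_2$, be the logarithms of its singular values. For $t=(t_1,t_2)$ put
$$W_t(A)=e^{-t\cdot z(A)}=\|A\|^{-(t_1-t_2)}|\det A|^{-t_2},\qquad Z_{a,b}(t)=\int_{\mathbb T}W_t(DF_{a,b}(x))\,dx .$$
Neither $S_q$ nor $Z_{a,b}$ involves an average over realisations. Let $\mathcal S=\{t:0\le t_1-t_2<1\}$. Call $(q,D)$ *admissible* if
$$q>1,\qquad 1<D\le2,\qquad (q-1)(2-D)<1 .$$
In that case $t(q,D)=(q-1)(1,D-1)$ belongs to $\mathcal S$.

**Theorem.** *Assume (H1)–(H5).*

*(a) For each $t\in\mathcal S$, $n^{-1}\log Z_{-n,0}(t)$ converges almost surely to a non-random limit $\Lambda(t)$.*

*(b) The values of $q$ for which $\Lambda(t(q,D))<0$ for some admissible $(q,D)$ form an interval $(1,q_*)$, and $q_*>2$. For each $q$ in this interval, the equation*
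$$\Lambda\big(q-1,\,(q-1)(D-1)\big)=0 \tag{1}$$
*has exactly one admissible root $D=D_q$, and almost surely*
$$\lim_{r\to0}\frac{\log S_q(r)}{(q-1)\log r}=D_q . \tag{2}$$

*(c) With $D_{\rm KY}=1+\lambda_1/|\lambda_2|$, we have $1<D_q\le D_{\rm KY}$ and $q_*\le1+1/(2-D_{\rm KY})$, where $1/0=\infty$.*

The main difficulty is to show that the trajectories which dominate $Z_{-n,0}$ produce concentrations of mass in almost every realisation. They may be exponentially rare, and $\mu$ is in general singular, so it might miss them altogether.

Section 2 shows that these trajectories stretch at a steady rate. In section 3 we surround each of them by a thin tube which is mapped into a small ball. Section 4 shows that most of the tubes carry their share of mass. Sections 5 and 6 give the two bounds on $S_q$, and section 7 treats the flow of [1]. Throughout, $p=q-1$ and $\ell=\mathbb E\log\|f\|_1$.

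## 2. Evolution of the singular values

We shall often use the following consequence of the ergodic theorem. If $(X_i)$ is an integrable stationary function of the maps and $s>s'\ge0$, then almost surely
$$\frac1n\sum_{-sn<i\le-s'n}X_i\to(s-s')\,\mathbb EX_0 . \tag{3}$$

### 2.1 Averaging over one map

**Lemma 1.** *For $t\in\mathcal S$ there is a constant $C$ such that*
$$\mathbb E\big[\varphi(f(x))\,W_t\big(B(f(x))\,Df(x)\,A\big)\big]\le C\,W_t(A)\int\varphi(y)W_t(B(y))\,dy$$
*for all $x$, all invertible $A$, and all measurable $\varphi\ge0$ and $B:\mathbb T\to GL_2(\mathbb R)$.*

*Proof.* There are unit singular vectors $e$ of $A$ and $e'$ of $B$ such that $\|BLA\|\ge\|B\|\,\|A\|\,|e'\cdot Le|$ for all $L$. Hence
$$W_t(BLA)\le W_t(B)W_t(A)\,|e'\cdot Le|^{-(t_1-t_2)}|\det L|^{-t_2}.$$
Integrate over $L$ using (H2). The singularity is integrable because $t_1-t_2<1$. ∎

The set $e'\cdot Le=0$ corresponds to a tangency between the direction stretched in the past and the direction contracted in the future. This is the origin of the restriction to $\mathcal S$.

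### 2.2 Growth of the partition function

**Proposition 2.** *For $t\in\mathcal S$, $n^{-1}\mathbb E\log Z_{0,n}(t)$ has a limit $\Lambda(t)$. The function $\Lambda$ is convex, and $|\Lambda(t)-\Lambda(t')|\le\ell|t-t'|_1$. If $a_n,b_n$ are deterministic integers with $a_n/n\to-s$ and $b_n/n\to-s'$, where $s>s'\ge0$, then almost surely*
$$n^{-1}\log Z_{a_n,b_n}(t)\to(s-s')\Lambda(t).$$

*Proof.* Lemma 1, applied to $f_n$, gives
$$\mathbb E[Z_{0,n+m-1}\mid f_i,\ i\ne n]\le C\,Z_{0,n-1}Z_{n,n+m-1}. \tag{4}$$
By Jensen's inequality the sequence $\mathbb E\log Z_{0,n-1}+\log C$ is subadditive, so the limit exists. Each $\log Z_{0,n}$ is convex in $t$. The Lipschitz bound follows from $|z_i(DF_{0,n})|\le\sum_{j=1}^n\log\|f_j\|_1$.

For almost sure convergence we adapt a doubling argument of Hammersley and Kesten [10]. Fix $n_0$, let $m_k=2^kn_0$, and put
$$X_k=m_k^{-1}\log Z_{0,m_k-1},\qquad X_k'=m_k^{-1}\log Z_{m_k,2m_k-1},\qquad \zeta_k=\tfrac12(X_k+X_k')-X_{k+1}.$$
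By (4), $\mathbb Ee^{-2m_k\zeta_k}\le C$, so the negative part of $\zeta_k$ has mean $O(2^{-k})$. The sum of the $\mathbb E\zeta_k=\mathbb EX_k-\mathbb EX_{k+1}$ telescopes. Therefore $\sum\mathbb E|\zeta_k|<\infty$.

Also $|\zeta_k|\le C\ell_k$, where $\ell_k$ is the average of $\log\|f_i\|_1$ over $1\le i\le2m_k$. Thus
$$\zeta_k^2\le2C\ell|\zeta_k|+C^2(\ell_k-\ell)^2,$$
and $\sum\mathbb E\zeta_k^2<\infty$. Since $X_k'$ is an independent copy of $X_k$,
$$\operatorname{Var}X_{k+1}\le\tfrac34\operatorname{Var}X_k+3\,\mathbb E\zeta_k^2 .$$
It follows that $\sum\operatorname{Var}X_k<\infty$. By the Borel–Cantelli lemma, almost sure convergence holds along any deterministic sequence of intervals of lengths $m_k-1$.

Now let $n_0$ range over $[M,2M)$. We obtain a sequence of intervals along which convergence holds, and such that the endpoints of $(a_n,b_n)$ are within $O(n/M)$ of those of one of its members. Adding or removing a map $f_i$ at either end changes $\log Z$ by at most $C\log\|f_i\|_1$; at the earlier end this uses a change of variables. Apply (3) and let $M\to\infty$. ∎

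This proves part (a) of the theorem.

### 2.3 Regular trajectories

Call $t$ a *regular point* if it lies in the interior of $\mathcal S$ and $\Lambda$ is differentiable there. Such points are dense, by convexity. For a regular point put $v=-\nabla\Lambda(t)$, so that $|v_i|\le\ell$. Given $\varepsilon>0$, let $G_n$ be the open set of $x$ such that
$$\big|z_i\big(DF_{a,b}(F_{-n,a}x)\big)-(b-a)v_i\big|<\varepsilon n\qquad(-n\le a\le b\le0,\ i=1,2).$$

**Proposition 3.** *Almost surely,*
$$\liminf n^{-1}\log|G_n|\ge\Lambda(t)+t\cdot v-|t|_1\varepsilon .$$
*In particular $v_1\ge v_2$ and $t\cdot v\le-\Lambda(t)$.*

*Proof.* Consider first times $a<b$ in the grid $\{-\lfloor jn/M\rfloor:0\le j\le M\}$, with $M$ fixed. Write $z^{a,b}(x)=z(DF_{a,b}(F_{-n,a}x))$. For small $\theta\in\mathbb R^2$ let
$$I=\int W_t(DF_{-n,0}(x))\,e^{\theta\cdot z^{a,b}(x)}\,dx .$$
Apply Lemma 1 to $f_{b+1}$ and then to $f_a$. The expectation of $I$ over these two maps is at most
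$$C\,Z_{-n,a-1}(t)\,Z_{a,b}(t-\theta)\,Z_{b+1,0}(t).$$
If $a=-n$ or $b=0$, the corresponding map and factor are omitted. Markov's inequality with a factor $n^2$, the Borel–Cantelli lemma and Proposition 2 give, almost surely,
$$\log I\le n\Lambda(t)+(b-a)\big[\Lambda(t-\theta)-\Lambda(t)\big]+o(n).$$

The bracket equals $\theta\cdot v+o(|\theta|)$. Take $\theta$ small and directed along each of the four coordinate half-axes in turn. The points with $|z_i^{a,b}-(b-a)v_i|\ge\varepsilon n/2$ for some grid times then contribute an exponentially small fraction of $Z_{-n,0}(t)$.

If $M$ is large, (3) shows that for large $n$ all the remaining points belong to $G_n$. On $G_n$ we have $W_t(DF_{-n,0})\le\exp(-nt\cdot v+|t|_1\varepsilon n)$, which gives the bound. The last assertions follow from $0<|G_n|\le1$ on letting $\varepsilon\to0$. ∎

## 3. Contraction near a regular trajectory

### 3.1 Separation of pairs

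The next estimate uses the Lyapunov function of [3].

**Lemma 4.** *There are positive constants $\delta_0,\sigma,c,C$ with the following property. For $x\ne y$, the probability that $|F_{0,m}x-F_{0,m}y|\ge\delta_0$ for fewer than $cL$ values of $m\in[0,L)$ is at most $C|x-y|^{-\sigma}e^{-cL}$. The same holds with $F_{-m,0}^{-1}$ in place of $F_{0,m}$.*

*Proof.* Write $F=F_{0,n_1}$. By (H1) and (H5), $\sup_{x,e}\mathbb E|DF(x)e|^{-\sigma}<1$ for some small $\sigma>0$. The ratio $|x-y|/|Fx-Fy|$ is at most $\|F\|_1$. So Taylor's theorem and dominated convergence give $\vartheta<1$ and $\delta_0>0$ such that
$$\mathbb E|Fx-Fy|^{-\sigma}\le\vartheta|x-y|^{-\sigma}\quad\text{when }|x-y|<\delta_0 .$$
For other pairs this holds with a constant $C_0\ge1$ in place of $\vartheta$.

Let $V_j\ge1$ be the separation at time $jn_1$ raised to the power $-\sigma$. Let $N_j$ count the $i<j$ for which the separation at time $in_1$ is at least $\delta_0$. Then $V_j\vartheta^{-(j-N_j)}C_0^{-N_j}$ is a supermartingale. Hence
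$$\mathbb P(N_j\le\kappa j)\le V_0\big(\vartheta^{1-\kappa}C_0^{\kappa}\big)^j,$$
which decays exponentially if $\kappa$ is small. The inverse maps are treated in the same way. ∎

### 3.2 Tubes

Fix a regular point $t$, and put
$$K=e^{\varepsilon n},\qquad\rho=K^{-14},\qquad h=e^{n(v_2-v_1)} .$$
Take $n$ so large that $K\ge10ne^{\ell}$ and $\|f_i\|_2\le K$ for $-n<i\le0$. By (H1), this holds almost surely for all large $n$. Write $y_k=F_{-n,-n+k}\,y$ for $0\le k\le n$, and define the tube
$$T(x,s)=\{y:|y_k-x_k|\le se^{kv_2}\text{ for }0\le k\le n\}.$$
The closed $w$-neighbourhood of a set $\Gamma$ is denoted by $N_w\Gamma$.

**Lemma 5.** *Let $x\in G_n$.*

*(i) If $|y-x|\le K^{-16}\min(1,e^{-nv_1})$, then $|y_k-x_k|\le\rho$ for all $k\le n$.*

*(ii) If $v_2\le0$, then $|T(x,2\rho)|\le h$. Moreover there is an arc $\Gamma_x$, with endpoints at least $K^{-28}$ apart, such that $N_{K^{-16}h}\Gamma_x\subset T(x,\rho)$.*

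*Proof.* Let $A_k$ be the derivative of the step from $x_k$ to $x_{k+1}$, and let $A_{a,b}=A_{b-1}\cdots A_a$. While two orbits $y_k,y_k'$ remain within $2\rho$ of $x_k$, their difference $w_k$ satisfies
$$w_{k+1}=A_kw_k+Q_k,\qquad|Q_k|\le2K\rho|w_k| . \tag{5}$$
Since $\|A_{a,b}\|\le Ke^{(b-a)v_1}$, variation of constants and induction give
$$|w_k|\le2Ke^{kv_1}|w_0| \tag{6}$$
up to and including the first exit time. Taking $y'=x$ proves (i).

For (ii) we use the Lyapunov–Perron method. Let $e$ be a unit vector most contracted by $A_{0,n}$. Writing $A_{0,k}e=A_{k,n}^{-1}A_{0,n}e$ for the upper bound, we have
$$K^{-1}e^{kv_2}\le|A_{0,k}e|\le K^2e^{kv_2}.$$
At time $k$ take orthonormal coordinates $(\xi,\eta)$ with first axis along $A_{0,k}e$. The $A_k$ become upper triangular, with off-diagonal entries at most $K$ in modulus. The modulus of the first diagonal entry of $A_{a,b}$ is within a factor $K^3$ of $e^{(b-a)v_2}$. By considering the determinant, that of the second is within a factor $K^5$ of $e^{(b-a)v_1}$.

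For $\kappa\in[v_2,v_1]$ put $\|w\|_\kappa=\max_ke^{-k\kappa}|w_k|$. The equation $w_{k+1}=A_kw_k+Q_k$ has a unique solution with prescribed $\xi_0$, $\eta_n$ and $Q$. Solving backwards for $\eta$ gives $\|\eta\|_\kappa\le K^6(e^{-n\kappa}|\eta_n|+\|Q\|_\kappa)$. Solving forwards for $\xi$ then gives
$$\|w\|_\kappa\le K^{12}\big(|\xi_0|+e^{-n\kappa}|\eta_n|+\|Q\|_\kappa\big). \tag{7}$$

Apply (7), with $\kappa=v_1$, to the difference of two orbits in $T(x,2\rho)$ having the same initial $\xi$ coordinate. By (5) the term in $Q$ can be absorbed on the left. Hence
$$|w_0|\le2K^{12}e^{-nv_1}\cdot4\rho e^{nv_2}\le h,$$
and Fubini's theorem gives $|T(x,2\rho)|\le h$.

Next, the orbits $x_k+w_k$ are the solutions of $w_{k+1}=A_kw_k+Q_k(w_k)$, where $Q_k$ is the Taylor remainder. On the ball $\|w\|_{v_2}\le\rho/2$, the map $w\mapsto Q(w)$ vanishes at zero and has Lipschitz constant at most $K\rho$. Prescribe $\eta_n=0$ and $|\xi_0|\le K^{-28}$. By (7), solving the linear equation with forcing $Q(w)$ defines a contraction of this ball. Its fixed point depends continuously on $\xi_0$, and the initial points form the required arc $\Gamma_x\subset T(x,\rho/2)$.

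Finally, suppose $y'\in\Gamma_x$ and $|y-y'|\le K^{-16}h$. By (6) and induction,
$$|y_k-y_k'|\le2K^{-15}he^{kv_1}\le\tfrac12\rho e^{kv_2},$$
so $y\in T(x,\rho)$. ∎

### 3.3 Absence of sustained contraction

**Proposition 6.** *Let $c_*=c/(2+\sigma)$. At every regular point $v_1\ge c_*$. Consequently*
$$\Lambda(t)\le-c_*t_1+\ell t_2\qquad(t\in\mathcal S,\ t_2\ge0). \tag{8}$$

*Proof.* Let $s=K^{-16}\min(1,e^{-nv_1})$, and take a square grid with mesh between $s/8$ and $s/4$. If $G_n$ is non-empty and $n$ is large, Lemma 5(i) gives two adjacent grid points whose separation stays below $\delta_0$ for $n$ steps. By Lemma 4, the probability that such a pair exists is at most $Cs^{-2-\sigma}e^{-cn}$.

By Proposition 3 this probability tends to one. Hence $(2+\sigma)(\max(v_1,0)+16\varepsilon)\ge c$ for every $\varepsilon>0$, which proves the first claim. Now (8) follows from $\Lambda(t)\le-t\cdot v$ at regular points, and from continuity elsewhere. ∎

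## 4. Mass of a thin tube

The arcs $\Gamma_x$ are determined by the maps after time $-n$, while $\mu_{-n}$ is determined by the earlier maps. We follow an arc backwards in time until it is forced to cut the unstable curves which carry the measure.

**Proposition 7.** *There is a constant $C_1$ such that the following holds for every $\varepsilon>0$. For each $n$, let a finite family of arcs be chosen as a measurable function of $(f_i)_{i>-n}$, each arc having its endpoints at least $e^{-\varepsilon n}$ apart. Then almost surely, for all large $n$, at least half of these arcs $\Gamma$ satisfy*
$$\mu_{-n}(N_w\Gamma)\ge e^{-C_1\varepsilon n}w\qquad(0<w\le1).$$

We need one published result [11; 12, chapter VI]. For independent random $C^2$ diffeomorphisms with integrable $\log\|f\|_2$, an absolutely continuous ergodic stationary measure and $\lambda_1>0$, the measure $\mu$ almost surely has absolutely continuous conditional measures on unstable manifolds. Their densities are positive and continuous along those manifolds.

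Here the unstable manifolds are curves. Restricting each conditional measure to a short arc, we obtain
$$\mu\ge\int\mathrm{length}_\Delta\;d\pi(\Delta), \tag{9}$$
where $\pi$ is a random, non-zero measure of mass at most one on non-trivial $C^1$ arcs of diameter at most $1/4$.

*Proof of Proposition 7.* A *crossing* of a rectangle means an arc in it which joins two designated opposite sides. The order in which the constants are chosen below is important.

*Step 1: types of arc.* There are rectangles $R_1,\dots,R_{k_0}$ such that every arc with endpoints at least $\delta_0$ apart contains a crossing of one of them. Indeed, take a fine square grid. The arc starts in some square and leaves the concentric square of three times the size. It therefore crosses, in the short direction, one of the four $3\times1$ rectangles which make up the surrounding frame. The *type* of the arc is the least $b$ for which it contains a crossing of $R_b$. Put $\eta=c/(4k_0)$.

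*Step 2: a rectangle which the measure crosses.* For all but countably many directions, almost surely $\pi$ gives no mass to straight segments in that direction. Fix such a direction with irrational slope. The *width* of an arc is its extent perpendicular to this direction. Choose $c_1\in(0,1)$ so small that, with probability at least $1-\eta$, the arcs of width at least $c_1$ have $\pi$-mass at least $c_1$.

Take a straight segment in the chosen direction which is $c_1/4$-dense in $\mathbb T$. Extend it by one unit at each end. Thicken it to a rectangle $R^*$ of half-width less than $c_1/8$, thin enough that a slightly longer rectangle is still embedded. Designate the short sides of $R^*$.

Consider an arc $\Delta$ of width at least $c_1$, lifted to the plane. Some lift of the original segment passes within $c_1/4$ of a point of $\Delta$ at the middle of its width. Since $\Delta$ has diameter at most $1/4$, it contains a subarc joining the long sides of $R^*$. It therefore meets every crossing $\Gamma'$ of $R^*$, and has length at least $w$ in $N_w\Gamma'$ whenever $w\le c_1/2$.

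Call a measure $\nu$ *good* if
$$\nu(N_w\Gamma')\ge c_1w\quad\text{for all crossings }\Gamma'\text{ of }R^*\text{ and all }w\le c_1/2 .$$
This is a closed condition on $\nu$. By (9), $\mu$ is good with probability at least $1-\eta$.

*Step 3: connecting maps.* Map $R_b$ affinely, preserving orientation, onto a rectangle with the same centre and axis as $R^*$, but thinner and slightly longer. Arrange that the designated sides go to the ends. Let $\mathcal O_b$ be the set of $f$ for which $f^{-1}$ is sufficiently close to this map on $R_b$. If $f\in\mathcal O_b$, then $f^{-1}$ takes every arc of type $b$ to an arc containing a crossing of $R^*$. By (H4), $\pi_b=\mathbb P(f\in\mathcal O_b)>0$.

*Step 4: counting.* Let $L=\lceil(\sigma+1)\varepsilon n/c\rceil$. For an arc $\Gamma$ in the family put $\Gamma_m=F_{-n-m,-n}^{-1}\Gamma$, and condition on $(f_i)_{i>-n}$. By Lemma 4, except with probability $Ce^{-\varepsilon n}$, some type $b$ occurs for at least $cL/k_0$ of the arcs $\Gamma_m$ with $m<L$.

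The map $f_{-n-m}$ is independent of $\Gamma_0,\dots,\Gamma_m$. By Azuma's inequality, except with a probability exponentially small in $n$, there is therefore a $b$ such that
$$\#\{m<L:\ \Gamma_m\text{ has type }b,\ f_{-n-m}\in\mathcal O_b\}\ge2\eta\pi_bL . \tag{10}$$
Markov's inequality and the Borel–Cantelli lemma show that almost surely, for large $n$, at least half of the arcs have this property.

On the other hand, $f_i$ is independent of $\mu_{i-1}$. By (3), almost surely for large $n$ and for every $b$,
$$\#\{m<L:\ \mu_{-n-m-1}\text{ is not good},\ f_{-n-m}\in\mathcal O_b\}<2\eta\pi_bL . \tag{11}$$
Comparing (10) with (11), we find an $m<L$ such that $\mu_{-n-m-1}$ is good and $\Gamma_{m+1}$ contains a crossing of $R^*$.

By (3) again, for large $n$ the Lipschitz constant of $F_{-n-m-1,-n}$ is at most $e^{(\ell+1)L}$. With $w'=we^{-(\ell+1)L}$ we conclude that
$$\mu_{-n}(N_w\Gamma)\ge\mu_{-n-m-1}(N_{w'}\Gamma_{m+1})\ge c_1w' .$$
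This proves the proposition, with $C_1$ independent of $\varepsilon$. ∎

## 5. Lower bound for the mass moments

**Proposition 8.** *If $(q,D)$ is admissible and $\Lambda(t(q,D))=0$, then almost surely*
$$\limsup_{r\to0}\frac{\log S_q(r)}{\log r}\le pD .$$

*Proof.* First let $t$ be any regular point with $v_2<0$. Run through a fixed dense sequence in $\mathbb T$. Retain a point if it belongs to $G_n$ and lies in none of the tubes $T(x^j,2\rho)$ of the points $x^j$ already retained.

The tubes $T(x^j,\rho)$ are disjoint, and their areas are bounded below by Lemma 5, so only finitely many points are retained. The closed tubes $T(x^j,2\rho)$ cover the open set $G_n$. Hence there are at least $|G_n|/h$ points.

Apply Proposition 7, with $28\varepsilon$ in place of $\varepsilon$, to the arcs $\Gamma_{x^j}$. For large $n$, at least half of the tubes $T(x^j,\rho)$ have $\mu_{-n}$-mass at least $K^{-C}h$, where $C=16+28C_1$. Their images under $F_{-n,0}$ are disjoint and have diameter at most $r_n=e^{nv_2}$. Thus
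$$S_q(r_n)\ge\frac{|G_n|}{2h}\big(K^{-C}h\big)^q .$$
Use Proposition 3 and let $\varepsilon\to0$. Since $S_q(r)$ is monotone in $r$, almost surely
$$\limsup_{r\to0}\frac{\log S_q(r)}{\log r}\le\frac{\Lambda(t)+t\cdot v+p(v_2-v_1)}{v_2}. \tag{12}$$

Now let $t$ tend to $t(q,D)$ through regular points, along a sequence for which $v$ converges. Propositions 3 and 6 show that the limit satisfies $v_1+(D-1)v_2\le0$ and $v_1\ge c_*$. So $v_2<0$ in the limit, and (12) applies to all late terms of the sequence. Its right-hand side tends to $pD$. ∎

## 6. Upper bound for the mass moments

Here we average over one map in every $N$ and hold all of the others fixed. The averaging decouples the masses of separated regions, and its cost per unit time vanishes as $N\to\infty$.

### 6.1 Decoupling separated regions

Let $1/\delta$ be a large integer and $J=\delta^{-2}$. For the $J$ points $a$ of the grid of mesh $\delta$, let
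$$\chi_a(x)=\prod_{i=1}^2(1-|x_i-a_i|/\delta)_+ .$$
These functions sum to one, and $\chi_a$ is supported on a square $Q_a$ of side $2\delta$. Write $a\not\sim b$ if $Q_a$ and $Q_b$ are disjoint, in which case they are at least $\delta$ apart. Each square meets at most 25 of the squares. Let $\|g\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $g$.

The following lemma plays the role of Rosenthal's inequality [13].

**Lemma 9.** *Fix $q>1$, $m\ge1$, $\delta$ and $k$. Put $C_q=50^q+1$ and $\omega=2q(q+1)$. There is a constant $C$ such that, for each $s\in(0,1]$, there is a function $H=H_s(f)$ with*
$$C_q\le H\le C_q+J^q,\qquad(\mathbb EH^{2m})^{1/2m}\le C_q+1,$$
*and with the following property. For every probability measure $\nu$ and every Lipschitz $g:\mathbb T\to[0,1]$,*
$$\mathbb E\,\nu(g\circ f)^q\le\mathbb E\Big[H\sum_a\nu\big((\chi_ag)\circ f\big)^q\Big]+Cs^{-\omega}\Big(\int g\,dy\Big)^q+Cs^{kq}\|g\|_{\rm Lip}^q .$$

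*Proof.* Let $X_a=\nu((\chi_ag)\circ f)$. By considering the largest $X_a$ we obtain
$$\Big(\sum_aX_a\Big)^q\le50^q\sum_aX_a^q+(2J)^q\sum_{a\not\sim b}\min(X_a,X_b)^q . \tag{13}$$
The left-hand side is also at most $J^q\sum X_a^q$.

Put $\eta=J^{-2mq}$, and choose $R\ge1$ so that the event $\Omega_0=\{\|f\|_{k+1}\le R\}$ has probability at least $1-\eta/2$. Partition $\mathbb T$ into $M\le Cs^{-2}$ sets $U_i$ of diameter at most $\min(s,\delta/2R)$. Choose $x^i\in U_i$ and write $\mathsf j_i=j^kf(x^i)$.

On $\Omega_0$ these jets lie in a fixed compact set $\mathcal K$. By (H3), the law of $\mathsf j_i$ restricted to $\Omega_0$ has a density $\varrho_i$. Let $\Omega\subset\Omega_0$ be the event that $\varrho_i(\mathsf j_i)\ge\eta/(2M|\mathcal K|)$ for every $i$. Its complement has probability at most $\eta$, so $H=C_q+J^q1_{\Omega^c}$ satisfies the stated bounds. For $|y-x^i|\ge\delta/2R$ and non-negative functions $\Psi,\varphi$, (H3) gives
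$$\mathbb E[1_\Omega\Psi(\mathsf j_i)\varphi(f(y))]\le CM\,\mathbb E[1_{\Omega_0}\Psi(\mathsf j_i)]\int\varphi\,dy . \tag{14}$$

Fix $a\not\sim b$, and let $X_{a,i}$ be the contribution of $U_i$ to $X_a$. On $\Omega_0$, replacing $f$ by the polynomial $\mathsf j_i$ changes $X_{a,i}$ by at most $d\,\nu(U_i)$, where $d=Cs^k\|g\|_{\rm Lip}$. Make this replacement, subtract $d\,\nu(U_i)$ and take the positive part. The result $Y_i$ is a function of $\mathsf j_i$ alone. On $\Omega_0$ it satisfies $Y_i\le X_{a,i}$ and $X_a\le2d+\sum_iY_i$. Therefore, on $\Omega_0$,
$$\min(X_a,X_b)^q\le Cd^q+CM^{q-1}\sum_iY_i^{q-1}X_b .$$

If $Y_i>0$ on $\Omega_0$, then $f(U_i)$ meets $Q_a$. Only points with $|y-x^i|\ge\delta/2R$ can then contribute to $X_b$. Integrating (14) against $d\nu(y)$, with $\varphi=\chi_bg$, gives
$$\mathbb E[1_\Omega\min(X_a,X_b)^q]\le Cd^q+CM^{q+1}\,\mathbb E[X_a^{q-1}]\int g\,dy .$$
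By Young's inequality, the last term is at most
$$(2J)^{-q}J^{-1}\,\mathbb EX_a^q+CM^{q(q+1)}\Big(\int g\,dy\Big)^q .$$
Substitute this in (13) on $\Omega$, and use the bound $J^q\sum X_a^q$ on the complement. ∎

### 6.2 Lengths of curves

We use Yomdin's lemma for curves [14, 15]. For each integer $l\ge1$ there is a constant $C_l$ with the following property. If $u:[0,1]\to\mathbb R^2$ is $C^l$, then the part of its image in any square of side 2 is covered by at most $C_l(1+\|u^{(l)}\|_\infty)^{1/l}$ curves $[0,1]\to\mathbb R^2$ whose derivatives of orders $1,\dots,l$ are bounded by one.

Call a curve $[0,1]\to\mathbb T$ *standard* if these derivatives are bounded by $\delta$. Let $\Theta$ be a diffeomorphism. The lifted image of a standard curve under $\Theta$ meets at most $C(1+\delta\|D\Theta\|_\infty)^2$ lifts of a given square $Q_a$. Rescale by $1/\delta$ and use the chain rule. After increasing $C_l$, we find that the part of this image in $Q_a$ is covered by at most
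$$Y(\Theta)=C_l(1+\delta\|D\Theta\|_\infty)^2\Big(\max_{1\le i\le l}\delta^{i-1}\|D^i\Theta\|_\infty\Big)^{1/l}$$
standard curves. Note that $Y\ge1$, and that $Y(\Theta)$ decreases to $C_l\|D\Theta\|_\infty^{1/l}$ as $\delta\to0$.

Let $\Psi_i=F_{-iN,-(i-1)N}$ and $Y_i=Y(\Psi_i^{-1})$. For $r\le1/8$ and $x\in\mathbb T$, put
$$g(y)=\min\big(1,(2-|y-x|/r)_+\big).$$
Define functions indexed by words $w$ of grid points by
$$g_\emptyset=g,\qquad g_{wa}=(\chi_ag_w)\circ\Psi_{|w|+1}.$$
Then $\sum_{|w|=n}g_w=g\circ F_{-nN,0}$.

**Lemma 10.** *Let $1<D\le2$ and $t=t(q,D)$. With $C$ depending on $q$ and $\delta$,*
$$\int_{\mathbb T}\sum_{|w|=n}\Big(\int g_w\,dy\Big)^qdx\le Cr^{2+pD}\,Z_{-nN,0}(t)\prod_{i=1}^nY_i^p .$$

*Proof.* The case $n=0$ is immediate. Otherwise let $F=F_{-nN,0}$ and $E=\{g_w>0\}$. Since $F(E)\subset B(x,2r)$, we have $\int_E|\det DF|\le Cr^2$.

Next we slice, as in [16]. In two dimensions $\|A\|/|\det A|=\|A^{-1}\|$, so
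$$\int_E\|DF\|=\int_{F(E)}\|D(F^{-1})\|\le\sum_{j=1}^2\int_{F(E)}|\partial_jF^{-1}| .$$
Along a line parallel to the $j$th axis, the last integral is the length of the image under $F^{-1}$ of the part of the line in $F(E)$. The word $w$ prescribes a square for this set, and for its first $n-1$ images under the successive maps $\Psi_i^{-1}$. There are $J$ possible squares for the last image. The image is therefore covered by at most $2J\prod Y_i$ standard curves. The lines which meet $B(x,2r)$ have transverse measure $4r$, so $\int_E\|DF\|\le Cr\prod Y_i$.

Put $\phi=\|DF\|^{2-D}|\det DF|^{D-1}$, so that $W_t(DF)=\phi^{-p}$. Two applications of Hölder's inequality give $\int_E\phi\le Cr^D\prod Y_i$ and
$$\Big(\int g_w\Big)^q\le\Big(\int_E\phi\Big)^p\int g_w\,\phi^{-p}.$$
Sum over $w$. Then integrate over $x$, using $\int g(y)\,dx\le Cr^2$ for each $y$. ∎

### 6.3 Iteration

**Proposition 11.** *If $(q,D)$ is admissible and $\Lambda(t(q,D))<0$, then almost surely*
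$$\liminf_{r\to0}\frac{\log S_q(r)}{\log r}\ge pD .$$

*Proof.* Write $t=t(q,D)$. Choose conjugate exponents $m,m'$ with $m'>1$ so close to one that $m't\in\mathcal S$ and $\Lambda(m't)/m'=-3\kappa<0$. Choose $l$ so that
$$(2m)^{-1}\log\mathbb E\|f\|_1^{2mp/l}\le\kappa .$$
Let $\mathbb E'$ denote expectation over the maps $f_0,f_{-N},f_{-2N},\dots$ only. These are the last maps in the blocks $\Psi_i$. Repeated use of Lemma 1 gives
$$\mathbb E'Z_{-nN,0}(m't)\le\prod_{i=1}^nC\,Z^{(i)},\qquad Z^{(i)}=Z_{-iN,-(i-1)N-1}(m't), \tag{15}$$
where $C$ does not depend on $N$. The variables
$$U_i=(C_q+1)\,(\mathbb E'Y_i^{2mp})^{1/2m}\,(CZ^{(i)})^{1/m'}$$
are independent and identically distributed. Jensen's inequality, dominated convergence and Proposition 2 show that
$$\limsup_{\delta\to0}\mathbb E\log U_i\le-2\kappa N+o(N).$$
Fix $N$, and then $\delta$, so that $\mathbb E\log U_i\le-2$.

Let $0<\var\varepsilon<1$ and $s_n=(re^{-n})^{\varepsilon/\omega}$. Let $H_{n+1}=H_{s_n}(f_{-nN})$ be given by Lemma 9, with $k$ to be chosen below. For $n\le L$ put $\nu_n=(F_{-LN,-nN})_*\bar\mu$, and define
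$$V_n=\mathbb E'\Big[H_1\cdots H_n\sum_{|w|=n}\nu_n(g_w)^q\Big].$$
Define $\mathcal A_n$ and $\mathcal B_n$ in the same way, with $\nu_n(g_w)$ replaced by $\int g_w\,dy$ and by $\|g_w\|_{\rm Lip}$ respectively.

The measure $\nu_n$ is the image under $f_{-nN}$ of a measure depending only on earlier maps. The function $g_w$ and the factors $H_1,\dots,H_n$ depend only on later maps. Lemma 9, applied to $f_{-nN}$, therefore gives
$$V_n\le V_{n+1}+Cs_n^{-\omega}\mathcal A_n+Cs_n^{kq}\mathcal B_n\qquad(n<L).$$
Also $V_L\le C\mathcal A_L$, because $\bar\mu$ has bounded density. Summing and letting $L\to\infty$, we obtain
$$\mathbb E'\mu(g)^q\le C\sum_{n\ge0}\big(r^{-\varepsilon}e^{\varepsilon n}\mathcal A_n+s_n^{kq}\mathcal B_n\big). \tag{16}$$

We have $Z(t)^{m'}\le Z(m't)$. So Lemma 10, Hölder's inequality, independence of the blocks and (15) give
$$\int\mathcal A_n\,dx\le Cr^{2+pD}\,U_1\cdots U_n .$$
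The series $\sum_ne^{\varepsilon n}U_1\cdots U_n$ converges almost surely, by the strong law of large numbers.

For the other term,
$$\mathcal B_n\le Cr^{-q}\prod_{i=1}^nC_\delta\,\mathbb E'\|\Psi_i\|_1^q ,$$
where $C_\delta$ does not depend on $k$. Almost surely this product is $O(e^{c_2n})$, with $c_2$ non-random and independent of $k$. Choose $k$ so that $kq\varepsilon/\omega\ge\max(c_2+1,\ q+2+pD)$.

Integrating (16) over $x$ now gives
$$\mathbb E'\int\mu(B(x,r))^q\,dx\le C'r^{2+pD-\varepsilon}.$$
Here $C'$ is almost surely finite, is a function of the maps held fixed, and does not depend on $r$. By Fubini's theorem, $\int\mu(B(x,r))^q\,dx\ge\frac\pi4r^2S_q(r/2)$. The series
$$\sum_j2^{j(pD-2\varepsilon)}S_q(2^{-j})$$
thus has finite $\mathbb E'$-expectation, and so converges almost surely. Let $\varepsilon\to0$. ∎

### 6.4 Completing the proof of the theorem

Write $\Pi(q,D)=\Lambda(t(q,D))$ for admissible pairs. This function is continuous, and convex in $D$. Since $\int|\det DF_{-n,0}|\,dx=1$, Jensen's inequality gives $\Pi(q,2)\ge0$.

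For $D'\le D$, the inequality $z_1\ge z_2$ implies
$$z_1+(D'-1)z_2\ge\frac{D'}{D}\big(z_1+(D-1)z_2\big).$$
By Jensen's inequality again, $\Pi(q,D')\le(D'/D)\Pi(q,D)$. So if $\Pi(q,\cdot)$ is negative somewhere, it has exactly one zero $D_q$, and is negative to the left of this zero. Proposition 8, and Proposition 11 with $D\uparrow D_q$, now prove (2).

If $\Pi(q,D)<0$ and $1<q'<q$, then $(q',D)$ is admissible. Moreover $\Pi(q',D)<0$, because $\Lambda$ is convex and $\Lambda(0)=0$. The set of $q$ in (b) is therefore an interval with left endpoint one, and it is open by continuity. By (8),
$$\Pi(2,D)\le-c_*+\ell(D-1),$$
which is negative for $D$ slightly greater than one. Hence $q_*>2$.

Finally, Jensen's inequality with respect to $\bar\mu$ gives $\Lambda(t)\ge-t_1\lambda_1-t_2\lambda_2$. At the root of (1) this says that $D_q\le D_{\rm KY}$. Admissibility gives $D_q>1$ and $(q-1)(2-D_{\rm KY})<1$, which proves (c). ∎

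## 7. Advective flow model

### 7.1 Description of the model

Following [1], let the velocity be $u=\nabla^\perp\psi+\beta\nabla\phi$, with $0<\beta<1$. The potentials are independent, centred, homogeneous Gaussian fields on $\mathbb T$, white in time, with a common $C^\infty$ covariance. We require every non-zero Fourier mode to have positive variance. We also require the second derivatives to have the isotropic covariances used in [1], so that
$$\lambda_1=1-\beta^2,\qquad\lambda_2=-(1+3\beta^2).$$
Such fields are obtained by periodising an isotropic covariance with small support and positive Fourier transform. Let $f_n$ be the flow from time $n-1$ to time $n$.

Hypothesis (H1) is a standard property of smooth stochastic flows on compact manifolds [17]. The Fourier modes of $u$ span a dense subspace of the smooth vector fields with zero mean. Their $k$-jets at one point and their values at another therefore span all possibilities. It follows that $(j^kf(x),f(y))$ evolves as an elliptic diffusion, on the manifold of pairs consisting of an invertible jet and a point distinct from its value. Its transition density is jointly continuous. The initial and final states allowed in (H3) lie in compact subsets of this manifold, which proves (H3).

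By homogeneity, $(f(x)-x,Df(x))$ evolves as an invariant elliptic diffusion on the group $\mathbb T\times GL_2^+(\mathbb R)$. The Gaussian upper bound for its density [18] gives (H2).

An embedding as in (H4) is isotopic to the inclusion. The velocity of this isotopy extends to $\mathbb T$, and can be corrected away from the moving rectangle so as to have zero mean. The support theorem for stochastic flows [17] then shows that $f$ approximates the embedding with positive probability.

The sine and cosine contributions to the Stratonovich correction cancel. Reversing time therefore shows that $f^{-1}$ has the same law as $f$, which completes (H4). By isotropy, $\log|DF_{0,n}(x)e|$ is a Brownian motion with drift $1-\beta^2$ and variance $1+3\beta^2$ per unit time. This gives both parts of (H5).

### 7.2 Comparison with the ensemble average

The mean $\mathbb ES_2(r)$ is the stationary probability that two trajectories are within a distance $r$ of each other. By [3] it is of order $r^\alpha$, where $\alpha>0$ solves $\mathbb E|Df(x)e|^{-\alpha}=1$. Thus
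$$\alpha=\frac{2(1-\beta^2)}{1+3\beta^2}.$$
In the non-degenerate phase of [1], which is $\beta>1/\sqrt5$, the density of the norm in the matrix contraction process has exponent $\gamma=\alpha-1$. (This is the expression which reproduces the values in figure 2 of [1].) Since $\alpha\le1$ exactly when $\beta\ge1/\sqrt5$, the theorem has the following consequence.

**Corollary.** *For the flow of section 7.1, the correlation dimension $D_2$ of the attractor exists almost surely, and*
$$1<D_2\le\frac{2(1+\beta^2)}{1+3\beta^2}.$$
*For $1/\sqrt5\le\beta<1$ it is strictly greater than the averaged dimension $\alpha$. As $\beta\uparrow1$, we have $D_2\to1$ and $q_*\to2$, whereas $\alpha\to0$.*

The two spectra also behave differently at large $q$. The annealed exponents derived in [4] become independent of $q$. In contrast, $\mu(B(x,r))^2\le S_2(2r)$ for every $x$, so $S_q(r)\le S_2(2r)^{q/2}$ for $q\ge2$. Almost surely, therefore,
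$$\liminf_{r\to0}\frac{\log S_q(r)}{\log r}\ge\frac{qD_2}{2}>\frac q2\qquad(q\ge2).$$

The boundary of $\mathcal S$ can be recognised in the diffusion picture of [1]. Weighting the diffusion of $(z_1,z_2)$ by $W_t$ changes the asymptotic drift of $z_1-z_2$ to
$$2(1+\beta^2)\big(1-(t_1-t_2)\big).$$
This is positive exactly when $t_1-t_2<1$. For $t=(\alpha,0)$ the condition reads $\beta>1/\sqrt5$. Admissibility is thus the non-degeneracy condition of [1], applied to the weight which determines $D_q$.

## 8. Conclusions

Under (H1)–(H5), the Rényi dimensions of a single two-dimensional random attractor exist for $1<q<q_*$, a range which always includes the correlation dimension. They are determined through (1) by the stability matrices along all of the trajectories in that realisation. The matrix contraction process describes events in which a whole neighbourhood contracts for a long time. These can dominate ensemble averages, but by Proposition 6 they do not determine the almost sure dimensions in this range.

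We have not proved that (1) fails beyond $q_*$. The integral over near-tangencies in Lemma 1 diverges when $t_1-t_2\ge1$, which suggests that $q_*$ marks a transition of the kind described in [9]. The almost sure spectrum for $q\ge q_*$ remains open. So does the problem in higher dimensions, where the planar crossing argument of section 4 is not available.

## References

1. M. Wilkinson and J. Grant, *A matrix contraction process*, arXiv:1801.01154, (2018).
2. F. Ledrappier and L.-S. Young, *Commun. Math. Phys.*, **117**, 529, (1988).
3. P. H. Baxendale and D. W. Stroock, *Probab. Theory Relat. Fields*, **80**, 169, (1988).
4. J. Bec, K. Gawędzki and P. Horvai, *Phys. Rev. Lett.*, **92**, 224501, (2004); arXiv:nlin/0310015.
5. F. J. Romeiras, C. Grebogi and E. Ott, *Phys. Rev. A*, **41**, 784, (1990).
6. E. Ott, T. Sauer and J. A. Yorke, *Phys. Rev. A*, **39**, 4212, (1989).
7. K. J. Falconer, *Nonlinearity*, **12**, 877, (1999).
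8. V. Mayer, B. Skorulski and M. Urbański, *Distance Expanding Random Mappings, Thermodynamic Formalism, Gibbs Measures, and Fractal Geometry*, arXiv:0805.4580, (2008).
9. E. Ott, C. Grebogi and J. A. Yorke, *Phys. Lett. A*, **135**, 343, (1989).
10. J. M. Hammersley, *Ann. Probab.*, **2**, 652, (1974).
11. F. Ledrappier and L.-S. Young, *Probab. Theory Relat. Fields*, **80**, 217, (1988).
12. P.-D. Liu and M. Qian, *Smooth Ergodic Theory of Random Dynamical Systems*, Lecture Notes in Mathematics 1606, Springer, Berlin, (1995).
13. H. P. Rosenthal, *Israel J. Math.*, **8**, 273, (1970).
14. Y. Yomdin, *Israel J. Math.*, **57**, 285, (1987).
15. M. Gromov, *Astérisque*, **145–146**, 225, (1987).
16. O. S. Kozlovski, *Ergodic Theory Dynam. Systems*, **18**, 405, (1998).
17. H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, (1990).
18. D. W. Robinson, *Elliptic Operators and Lie Groups*, Oxford University Press, (1991).
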